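# When Can an Order-Preserving Policy Update Be a Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization methods are usually obtained by differentiating an objective function. Kumar et al. instead specify the update directly, and base their convergence guarantee on updates that order actions as the Q-values do. In this paper, we ask whether a well-designed objective could supply such updates. We consider tabular softmax policies with an exact critic. The objective may be tailored to the MDP, and its gradient may be transformed by any continuous per-state preconditioner fixed in advance. With three or more actions, we show that the natural gradient is, up to scale, the only choice that works on every MDP. For every other preconditioner, there is an MDP, with discount close to one, on which all objectives with order-preserving updates are stationary on an open set of suboptimal policies. For the ordinary gradient and any discount above 3/4, this happens around the uniform policy of an MDP with two states and three actions. On random MDPs with enough actions, with high probability, only constant objectives have an order-preserving ordinary gradient. With two actions, an integral test determines which preconditioners can also preserve action gaps.

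## 1 Introduction

In reinforcement learning (RL), a policy with parameters $\theta$ is commonly trained by choosing an objective and ascending its gradient. The usual choice is the expected return $J(\theta)$ [17]. For tabular softmax policies and an initial distribution of full support, this procedure converges to an optimal policy [1], but it can take exponential time [12]. One response is to design a better objective. Another, proposed by Kumar et al. [9], is to write down an update without reference to any objective.

Each approach offers a useful property:

1. An objective: the update is the gradient of a fixed function, so the tools of optimization apply, and
2. Order preservation: an action with a higher Q-value never receives a smaller update, so every step size improves the policy.

Kumar et al. prove convergence for updates that preserve both the order of the Q-values and the gaps between them. They remark that their updates need not be gradients. This leaves open whether the objective has to be given up. Earlier results show that particular updates are not gradients [3; 6; 15], but order preservation constrains only the signs of certain differences, which leaves a designer a great deal of freedom.

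In this paper we show that this freedom does not suffice. For tabular softmax policies with an exact critic, we

1. prove that, with at least three actions, the inverse Fisher matrix is up to scale the only per-state preconditioner under which every MDP admits an objective whose update preserves order and has no suboptimal stationary points,
2. determine, with two actions, exactly which preconditioners admit objectives whose updates preserve action gaps, and
3. show that the ordinary gradient already fails on a two-state MDP, even when order is preserved only approximately, and fails at every policy when the actions are sufficiently varied.

## 2 Background

We consider a finite Markov Decision Process (MDP) with states $\mathcal S$, actions $\mathcal A$, transitions $\mathcal P$, rewards $r$ and discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The value and Q-value functions of a policy $\pi$ are $V^\pi$ and $Q^\pi$, and $V^*$ is the optimal value function.

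For $y\in\mathbb R^{\mathcal A}$, let $p_y\propto e^y$ be the softmax distribution. Adding a constant to $y$ does not change $p_y$, so we take logits in
$$\mathcal Z=\Big\{y\in\mathbb R^{\mathcal A}:\sum_a y(a)=0\Big\}.$$
A *tabular softmax policy* has one vector $\theta_s\in\mathcal Z$ per state, with $\pi_\theta(\cdot|s)=p_{\theta_s}$. We write $Q_\theta=Q^{\pi_\theta}$, $\nabla_s$ for the gradient with respect to $\theta_s$, and $e_a$ for the indicator vector of action $a$.

The Jacobian of the softmax is the Fisher matrix
$$\mathcal I(y)=\mathrm{diag}(p_y)-p_yp_y^\top .$$
It annihilates constant vectors and is positive definite on $\mathcal Z$, where we take its inverse. Let $J$ be the expected return from an initial distribution $\rho$ of full support, and let $d_\pi\ge(1-\gamma)\rho$ be the discounted state distribution. The policy gradient theorem [17] gives
$$\nabla_sJ(\theta)=H\,d_{\pi_\theta}(s)\,\mathcal I(\theta_s)\,Q_\theta(s,\cdot).\tag{1}$$

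## 3 Objective-Based Update Rules

With an exact critic, the generalized policy updates of [9] take the form
$$\theta_{k+1}(s,a)=\theta_k(s,a)+\alpha\,d_k(s)\,\Delta(\theta_k)(s,a),\tag{2}$$
where $\alpha>0$ is a step size and $d_k$ is a state distribution. We study the directions $\Delta$ that come from an objective.

**Definition 1.** *An* objective *is a differentiable function $F:\mathcal Z^{\mathcal S}\to\mathbb R$. A* preconditioner *is a continuous map $C$ from $\mathcal Z$ to the symmetric positive definite operators on $\mathcal Z$. Together they define the update*
$$\Delta_F(\theta)(s,\cdot)=C(\theta_s)\,\nabla_sF(\theta).\tag{3}$$
*We call $C$* natural *if $C(y)=\lambda(y)\,\mathcal I(y)^{-1}$ for a positive scalar function $\lambda$.*

The identity gives the ordinary gradient. The choice $C=\mathcal I^{-1}$ gives the natural gradient [8], up to a positive weight on each state. In continuous time, a smooth change of coordinates for each state's policy also amounts to a preconditioner.

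The objective may depend on the MDP in any way. It may contain regularizers or use the optimal policy, and it need not be computable. It must, however, stay fixed across iterations, since every update is the gradient of a linear surrogate that is rebuilt at each step. The preconditioner is chosen before the MDP. Some restriction of this kind is necessary: away from its equilibria, any flow with a strict Lyapunov function is a gradient flow in a metric built for that flow [4].

## 4 Conditions for the Existence of an Objective

We first state the properties that we ask of an update.

**Definition 2.** *Let $\eta\ge0$. An update $\Delta$ is* $\eta$-order-preserving *if, for all $\theta,s,a,b$,*
$$Q_\theta(s,a)>Q_\theta(s,b)\implies\Delta(\theta)(s,a)\ge\Delta(\theta)(s,b)-\eta .$$
*It is* weakly order-preserving *if this holds with $\eta=0$. It is* action-gap preserving *if there is $c>0$ such that, for all $\theta,s,a,b$,*
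$$Q_\theta(s,a)\ge Q_\theta(s,b)\implies\Delta(\theta)(s,a)-\Delta(\theta)(s,b)\ge c\,\big(Q_\theta(s,a)-Q_\theta(s,b)\big).$$

The *order-preserving* updates of [9] are the weakly order-preserving updates that also treat tied actions equally. Every action-gap preserving update is of this kind. Our negative results use no constraint on ties. The weak condition is exactly what the improvement lemma of [9] requires.

**Lemma 1.** *Let $q,\delta\in\mathbb R^{\mathcal A}$. Then $\langle p_{y+\delta},q\rangle\ge\langle p_y,q\rangle$ for every $y$ if and only if $q(a)>q(b)$ implies $\delta(a)\ge\delta(b)$.*

All proofs are in the appendix. Our main result is the following dichotomy.

**Theorem 1.** *Let $C$ be a preconditioner.*

*(a) If $C$ is natural, then on every MDP the update $\Delta_J$ is order-preserving and vanishes only at optimal policies. It is action-gap preserving if $\inf\lambda>0$.*

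*(b) Suppose that $|\mathcal A|\ge3$ and $C$ is not natural. For every $\gamma$ sufficiently close to one, there are an MDP with $V^*>0$ and a nonempty open set $\mathcal U$ of parameters such that*

- *$V^{\pi_\theta}<V^*/2$ at every state, for all $\theta\in\mathcal U$, and*
- *every objective $F$ for which $\Delta_F$ is weakly order-preserving has $\nabla F=0$ on $\mathcal U$.*

*Both conclusions persist under sufficiently small perturbations of the rewards and transitions.*

In case (b), Equation 2 never moves when started in $\mathcal U$, whatever the step size and the state distributions. On the same MDP, the update whose entries are the centered Q-values preserves action gaps and converges to an optimal policy [9]. Unless one works with the natural gradient, the guarantee of [9] is therefore available on all MDPs only to updates without an objective. It is enough for $C$ to depart from the natural preconditioners on an arbitrarily small open set.

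The proof constructs a closed path of policies along which order preservation prevents $F$ from decreasing, so that $F$ is constant on the path. The path is a wave travelling around a ring of states. As the wave passes a state, it reverses the ranking of that state's actions. The update at the state must then respect two opposite rankings, and so it is zero.

We note that Theorem 1 does not restrict objectives whose updates violate order. The ordinary policy gradient is one such update, and it still converges [1].

### 4.1 Action-Gap Preserving Updates

For updates that also preserve action gaps, the obstruction appears at every discount, and also with two actions. In the latter case $C$ is a positive scalar, which we write as a function of the logit difference $x=y(1)-y(2)$.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and a preconditioner $C$.*

*(a) If $|\mathcal A|\ge3$ and $C$ is not natural, there is a three-state MDP on which no $\Delta_F$ is action-gap preserving.*

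*(b) If $|\mathcal A|=2$, every MDP admits an objective with an action-gap preserving update if and only if*
$$\int_{-\infty}^{\infty}\frac{dx}{C(x)}<\infty .$$

The ordinary gradient fails in both cases. Part (b) also bears on the plateaus that motivate [9]. Given a positive continuous function $g$, suppose we want the ordinary gradient at each state to favor the better of two actions by at least a constant times $g(x_s)$ times the action gap. Taking $C=1/g$ shows that this is possible on every MDP exactly when $g$ is integrable. In the worst case, some flattening near deterministic policies is thus unavoidable. However, the exponential decay in Equation 1 can be replaced by a polynomial one, such as $g(x)=1/(1+x^2)$.

## 5 Results for the Ordinary Gradient

We now take $C$ to be the identity. We first give a smallest example, and then show that with many actions the failure is typical and affects every policy.

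### 5.1 A Two-State MDP

| | Action 1 (stay) | Action 2 (stay) | Action 3 (switch state) |
|---|---|---|---|
| $s_1$ | $6$ | $-1$ | $0$ |
| $s_2$ | $1$ | $-6$ | $0$ |

Table 1: Rewards of a deterministic MDP with two states.

**Theorem 3.** *Consider the MDP of Table 1 with $\gamma\in(3/4,1)$. There are constants $R,L>0$, depending only on $\gamma$, such that the following hold on the ball $\mathcal B=\{\|\theta\|_2\le R\}$ around the uniform policy.*

*(a) Every $\theta\in\mathcal B$ has $V^{\pi_\theta}<V^*/2$ at both states.*

*(b) If $\nabla F$ is $\eta$-order-preserving, then $|F(\theta)-F(\theta')|\le L\eta$ for all $\theta,\theta'\in\mathcal B$.*

*(c) If $\nabla F$ is also $(1/\alpha)$-Lipschitz, then Equation 2 with $\Delta=\nabla F$, $\theta_0=0$ and any state distributions has $\theta_k\in\mathcal B$ whenever $2\alpha L\eta\,k<R^2$.*

*These conclusions persist under sufficiently small perturbations of the rewards and transitions.*

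With $\eta=0$, gradient ascent never leaves the uniform policy. With $\eta>0$, it needs $\Omega(1/(\alpha\eta))$ iterations to reach half of the optimal value, so its speed is limited by the size of its order violations.

Neither the number of states nor the number of actions can be reduced. With one state, $F(\theta)=\sum_a\theta(s,a)r(s,a)$ has an action-gap preserving gradient. With two actions, every preconditioner is natural and Theorem 1(a) applies.

### 5.2 Random MDPs

**Definition 3.** *An MDP with rewards in $[0,1]$ is* $\epsilon$-rich *if it has two distinct states $x_1,x_2$ with the following property. For every state $s$, every $i\in\{1,2\}$ and every $v\in[0,1]$, some action $a$ satisfies*
$$|r(s,a)-v|\le\epsilon\quad\text{and}\quad\mathcal P(x_i|s,a)\ge1-\epsilon(1-\gamma).$$

**Theorem 4.** *On a $(\gamma/40)$-rich MDP, every objective whose ordinary gradient is weakly order-preserving is constant.*

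**Corollary 1.** *Fix $\gamma\in(0,1)$ and $|\mathcal S|\ge2$. Independently for each state-action pair, draw the reward uniformly from $[0,1]$ and the transition distribution uniformly from the simplex. With probability $1-e^{-\Omega(|\mathcal A|)}$ as $|\mathcal A|\to\infty$, only constant objectives have a weakly order-preserving ordinary gradient. The same holds for uniformly random deterministic transitions.*

## 6 Related Work

Several RL updates are known not to be gradients. Barnard [3] shows this for TD learning, Czarnecki et al. [6] for certain distillation rules, and Nota and Thomas [15] for the policy gradient with an undiscounted state distribution. Laroche and Tachet des Combes [10] note it for off-policy state distributions and prove convergence regardless. These results concern given vector fields, where an asymmetric Jacobian settles the question. Ours apply to every update that respects the order of the Q-values, and they require no second derivatives.

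Li et al. [12] prove an exponential lower bound for gradient ascent on the expected return. Theorem 3 is complementary, since it allows any objective but constrains the order of the update. Argmax actor-critic [9] lies outside the order-preserving class when there are three or more actions, because it ranks non-greedy actions by their probabilities. It is known that this update can decrease the value [11].

The natural policy gradient is due to Kakade [8], and Theorem 1(a) is the standard calculation of its tabular form (see also [1]). The Fisher metric is usually justified through invariance, either to reparametrization [2] or to statistical embeddings [5; 14]. Theorem 1(b) characterizes it, up to a scalar function, without an invariance assumption.

The principle that an improving cycle obstructs a potential is classical. We borrow it from the theory of ordinal potential games [13; 18], and it appears in differentiable form as Ville's axiom in consumer theory [7]. The cycle in Theorem 2(a) is modeled on the game of matching pennies. The difficulty in an MDP is that policy improvement itself cannot cycle. Our cycles use the directions in which order preservation forces $F$ to increase, and these can lower the return when $C$ is not natural.

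## 7 Conclusion

This work identifies how far objective design can reproduce the order-preserving updates of [9] for tabular softmax policies. With at least three actions and a per-state preconditioner, it does so on every MDP without stalling exactly when the preconditioner is natural. The general construction in Theorem 1 uses a discount close to one, while Theorems 2 and 4 hold at every discount. We leave open the case of preconditioners that couple different states.

## A Appendix

### A.1 Proofs for General Preconditioners

**Proof of Lemma 1.** Writing $p=p_{y+t\delta}$, we have
$$\frac{d}{dt}\langle p_{y+t\delta},q\rangle=\frac12\sum_{a,b}p(a)p(b)\big(q(a)-q(b)\big)\big(\delta(a)-\delta(b)\big).$$
Under the stated condition every term is nonnegative, which is the argument of [9]. Conversely, suppose that $q(a)>q(b)$ and $\delta(a)<\delta(b)$. As $p_y$ approaches the uniform distribution on $\{a,b\}$, the difference $\langle p_{y+\delta}-p_y,q\rangle$ tends to a negative limit. □

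The next lemma isolates the property of non-natural preconditioners that we use. Given actions $a,b$ and a vector $\phi\in\mathbb R^{\mathcal A}$, write
$$\psi=e_a-e_b,\qquad\mu(y)=\langle p_y,\phi\rangle .$$
Given $\epsilon>0$, a *track* is a continuously differentiable curve $y:[-2\epsilon,2\epsilon]\to\mathcal Z$ such that $\mu(y(v))=v$ and $y'(v)$ is a positive multiple of $C(y(v))\psi$. Since $C$ is symmetric, moving $\theta_s=y(v)$ along a track gives
$$\frac{\partial F}{\partial v}=(\text{a positive number})\cdot\big(\Delta_F(s,a)-\Delta_F(s,b)\big).\tag{4}$$

**Lemma 2.** *Suppose that $|\mathcal A|\ge3$ and $C$ is not natural. There are distinct actions $a,b$, a vector $\phi\in[-\frac12,\frac12]^{\mathcal A}$, a number $\epsilon>0$ and an open set $U\subset\mathcal Z$ such that*

1. *$\phi(a)=\phi(b)$, and $\phi$ has no other ties,*
2. *$4\epsilon<\min\{\max\phi,\,-\min\phi\}$, and*
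3. *$\mu(U)\supset[-\epsilon,\epsilon]$, and every point of $U$ lies on a track.*

*Proof.* Fix $y$ and suppose that every $e_a-e_b$ is an eigenvector of $\mathcal I(y)C(y)$. For distinct $a,b,j$, the vectors $e_a-e_b$ and $e_a-e_j$ are independent and their difference is also an eigenvector, so their eigenvalues agree. For fixed $a$ these vectors span $\mathcal Z$. Hence $C(y)$ is a multiple of $\mathcal I(y)^{-1}$, and the multiple is positive.

Since $C$ is not natural, there are therefore $y_0,a,b$ such that $w=\mathcal I(y_0)C(y_0)\psi$ is not a multiple of $\psi$. Within the hyperplane $\{\phi(a)=\phi(b)\}$, the condition $\langle w,\phi\rangle>0$ defines a nonempty open set. Choose $\phi$ in this set with no other ties. Since $w\in\mathcal Z$, we may add a constant to $\phi$ and rescale it so that $\mu(y_0)=0$ and $\|\phi\|_\infty\le\frac12$. As $\phi$ is not constant, it then takes both signs.

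Along the flow $\dot y=C(y)\psi$ we have $\dot\mu=\langle\mathcal I(y)C(y)\psi,\phi\rangle$, which is positive at $y_0$. Choose $\delta,\beta,M>0$ such that $\dot\mu\ge\beta$ and $\|\dot y\|\le M$ whenever $\|y-y_0\|\le2\delta$. Peano's existence theorem [16] gives, through each point within $\delta$ of $y_0$, a solution that remains in this ball for times $|t|\le\delta/M$. Along it, $\mu$ changes by at least $\tau=\beta\delta/M$ in each direction.

Choose $\epsilon\le\tau/4$ small enough that property 2 holds and that $\mu$ takes every value in $[-\epsilon,\epsilon]$ on the open ball of radius $\delta$ around $y_0$. Let $U$ be the subset of this ball where $|\mu|<2\epsilon$. Reparametrizing the solutions by $\mu$ gives the tracks. □

**Proof of Theorem 1.** (a) By Equation 1, $\Delta_J(\theta)(s,\cdot)$ is the centered vector $Q_\theta(s,\cdot)$ multiplied by $\lambda(\theta_s)Hd_{\pi_\theta}(s)\ge\lambda(\theta_s)\rho(s)>0$. This gives both preservation properties. If $\Delta_J(\theta)=0$, all actions are tied at every state. Then $\pi_\theta$ is greedy with respect to its own Q-values, and hence optimal.

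(b) Take $a,b,\phi,\epsilon,U$ from Lemma 2.

*The MDP.* Choose an integer $n\ge5$ such that $\omega=2\pi/n$ satisfies $\epsilon\cot\omega\ge3$. Let $\gamma\in[\cos\omega,1)$, so that
$$B:=\frac{\gamma\epsilon\sin\omega}{1-\gamma\cos\omega}\ge\epsilon\cot\omega\ge3 .$$
Choose $\zeta\in(0,\epsilon]$ such that $6H^2\zeta\le\sqrt\zeta$ and distinct values of $\phi$ differ by at least $4\zeta$. Let $N\ge1/\zeta$ be an integer.

A state is a triple $s=(x,\chi,i)\in\mathbb Z_n\times\{-1,1\}\times\{1,\dots,N\}$. Action $j$ earns reward $\chi\phi(j)$. It moves the position $x$ to $x+1$ with probability
$$\tfrac12\big(1+\phi(j)-\zeta\chi\psi(j)\big)$$
and to $x-1$ otherwise. The pair $(\chi,i)$ is redrawn uniformly and independently at each step.

For a given policy, let $W(x)$ be the average value of the $2N$ states at position $x$, and let $G(x)=\frac\gamma2\big(W(x+1)-W(x-1)\big)$. Up to a term that does not depend on $j$,
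$$Q(s,j)=\big(\chi+G(x)\big)\phi(j)-\zeta\chi G(x)\psi(j).\tag{5}$$
In particular,
$$Q(s,a)-Q(s,b)=-2\zeta\chi G(x).\tag{6}$$

*The open set.* Let $u$ be the sine function clipped to $[-(1-\zeta),1-\zeta]$, and define
$$\mathcal U=\big\{\theta:\ \theta_s\in U\text{ and }|\mu(\theta_s)-\epsilon\chi u(\omega x)|<\zeta\text{ for all }s=(x,\chi,i)\big\}.$$
This set is open, and it is nonempty by Lemma 2. Its policies have expected reward $\chi\mu(\theta_s)\le2\epsilon$ at every state. Every state has an action with reward at least $\min\{\max\phi,-\min\phi\}>4\epsilon$. This proves the claims about values.

*A closed path.* Let $\Delta_F$ be weakly order-preserving. Fix $\theta\in\mathcal U$ and a state $s^*=(x^*,\chi^*,i^*)$. Hold the logits of $s^*$ at an arbitrary $y\in\mathcal Z$. Move each other state $s=(x,\chi,i)$ along a fixed track through $\theta_s$, placing it at time $t$ at
$$v_s(t)=\mu(\theta_s)+\epsilon\chi\big(u(\omega x-t)-u(\omega x)\big).$$
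This number is within $\zeta$ of $\epsilon\chi u(\omega x-t)$, so it lies in $[-2\epsilon,2\epsilon]$. The resulting path $\theta_{-s^*}(t)$ of the other states' logits does not depend on $y$. It is $2\pi$-periodic and piecewise continuously differentiable, and it agrees with $\theta$ at $t=0$.

*Values along the path.* Let $\bar r(x)$ and $\bar m(x)$ be the expected reward and the expected step in position, averaged over the states at position $x$. Averaging the Bellman equation gives
$$W(x)=\bar r(x)+\gamma\Big(\tfrac{1+\bar m(x)}2W(x+1)+\tfrac{1-\bar m(x)}2W(x-1)\Big).\tag{7}$$
At time $t$ we have
$$|\bar r(x)-\epsilon\sin(\omega x-t)|\le3\zeta,\qquad|\bar m(x)|\le3\zeta .$$
To see this, note that the nominal values $\mu=\epsilon\chi u(\omega x-t)$ contribute $\epsilon u(\omega x-t)$ to $\bar r(x)$, and cancel over $\chi$ in $\bar m(x)$. The deviations of the $v_s(t)$ from their nominal values contribute at most $\zeta$ to either average. The deviation at $s^*$ contributes at most $1/(2N)\le\zeta$. The third $\zeta$ accounts for the clipping in the first bound, and for the term $\zeta\chi\psi$ in the second.

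The function $W_t(x)=\epsilon\sin(\omega x-t)/(1-\gamma\cos\omega)$ solves Equation 7 when $\bar r(x)=\epsilon\sin(\omega x-t)$ and $\bar m=0$. It satisfies $\|W_t\|_\infty\le H$. Subtracting the two equations,
$$\|W-W_t\|_\infty\le\gamma\|W-W_t\|_\infty+3\zeta+3\zeta H .$$
Hence $\|W-W_t\|_\infty\le6H^2\zeta\le\sqrt\zeta$, and
$$|G(x)-B\cos(\omega x-t)|\le\sqrt\zeta .\tag{8}$$

*The objective is constant along the path.* Apart from finitely many times per period, a state $s\ne s^*$ moves only when $|\sin(\omega x-t)|<1-\zeta$. In that case
$$v_s'(t)=-\epsilon\chi\cos(\omega x-t)\quad\text{and}\quad|\cos(\omega x-t)|\ge\sqrt\zeta .$$
By Equation 8 and $B\ge3$, the number $G(x)$ has the sign of this cosine, and $|G(x)|\ge2\sqrt\zeta$. By Equation 6, $v_s'(t)$ thus has the sign of $Q(s,a)-Q(s,b)$.

Equation 4 and weak order preservation now show that each moving state contributes a nonnegative amount to the time derivative of $F(y,\theta_{-s^*}(t))$. This function of $t$ is nondecreasing and periodic, so it is constant.

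*The update vanishes.* We have shown that $F(y,\theta_{-s^*}(t))=F(y,\theta_{-s^*}(0))$ for all $y$ and $t$. Differentiate in $y$ at $y=\theta_{s^*}$ and apply $C(\theta_{s^*})$. It follows that the update at $s^*$ equals $\Delta_F(\theta)(s^*,\cdot)$ along the whole path.

By Equation 8, $G=G(x^*)$ is at least $2$ at $t=\omega x^*$ and at most $-2$ half a period later. At both times, Equation 5 can be written as
$$Q(s^*,j)=(\chi^*+G)\Big(\phi(j)-\zeta\chi^*\frac{G}{\chi^*+G}\psi(j)\Big),\qquad\frac{G}{\chi^*+G}\in\Big[\frac23,2\Big].$$
The second factor ranks the actions strictly, and in the same way at both times: $\chi^*$ decides between $a$ and $b$, and $\phi$ decides every other pair. The first factor changes sign. The vector $\Delta_F(\theta)(s^*,\cdot)$ therefore respects both a strict ranking and its reverse, so its entries are equal. It lies in $\mathcal Z$, so it is zero. Since $C$ is invertible and $s^*$ was arbitrary, $\nabla F(\theta)=0$.

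*Perturbations.* Each comparison of values or Q-values used above holds with a positive margin that is independent of $\theta$, $y$ and $t$. Values and Q-values are continuous in $(r,\mathcal P)$, uniformly over policies. The same paths therefore prove the result for all nearby MDPs. □

**Proof of Theorem 2.** Both counterexamples have states $s_1,s_2$ and an absorbing state with zero reward, whose logits we hold fixed.

(a) Take $a,b,\phi,\epsilon$ and one track from Lemma 2. At $s_1$ and $s_2$, action $j$ earns $\phi(j)$. From $s_1$ it leads to $s_2$ with probability $(1+\psi(j))/6$. From $s_2$ it leads to $s_1$ with probability $(1-\psi(j))/6$. Otherwise it leads to the absorbing state. Then
$$Q(s_1,a)-Q(s_1,b)=\tfrac\gamma3V(s_2),\qquad Q(s_2,a)-Q(s_2,b)=-\tfrac\gamma3V(s_1).$$
Place the two states on the track at $(v_1,v_2)\in[-\epsilon,\epsilon]^2$. Their expected rewards are $v_1$ and $v_2$, and they avoid absorption with probability at most $1/3$. Hence $|V(s_i)|\le3\epsilon/2$ and $|V(s_i)-v_i|\le\epsilon/2$.

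Suppose that $\Delta_F$ is action-gap preserving. By Equation 4, $F$ strictly increases along each of the following edges:

- $v_2=\epsilon$, as $v_1$ increases;
- $v_1=\epsilon$, as $v_2$ decreases;
- $v_2=-\epsilon$, as $v_1$ decreases;
- $v_1=-\epsilon$, as $v_2$ increases.

These edges form a closed path, which is a contradiction.

(b) Write $x_s=\theta(s,1)-\theta(s,2)$ and $D_s=Q_\theta(s,1)-Q_\theta(s,2)$. Then
$$\Delta_F(s,1)-\Delta_F(s,2)=2C(x_s)\,\partial F/\partial x_s .\tag{9}$$

For necessity, let the two actions at $s_2$ earn $+1$ and $-1$ and lead to the absorbing state. At $s_1$ both actions earn zero; action 1 leads to $s_2$ and action 2 to the absorbing state. Then $D_{s_2}=2$ and $D_{s_1}=\gamma\tanh(x_{s_2}/2)$. Suppose that $\Delta_F$ is action-gap preserving with constant $c$. For $T>0$, follow the path
$$(0,-1)\to(-T,-1)\to(-T,1)\to(0,1)$$
in the coordinates $(x_{s_1},x_{s_2})$. Equation 9 gives
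$$F(0,1)-F(0,-1)\ge c\gamma\tanh(\tfrac12)\int_{-T}^0\frac{dx}{C(x)}.$$
The left side does not depend on $T$, so $1/C$ is integrable at $-\infty$. Exchanging the two actions at $s_1$ gives integrability at $+\infty$.

For sufficiency, let $\Gamma(x)=\int_0^xdx'/C(x')$ and $\Lambda=\int_{\mathbb R}dx/C(x)$. On any MDP, define
$$F(\theta)=\Lambda|\mathcal S|\sum_{s'}V^{\pi_\theta}(s')+\sum_{s'}D_{s'}\,\Gamma(x_{s'}).$$
Differentiating the Bellman equation gives $\partial V^{\pi_\theta}(s')/\partial x_s=n_s(s')D_s$, where
$$n_s(s')=\pi_\theta(1|s)\,\pi_\theta(2|s)\,(\mathrm{Id}-\gamma\mathcal P^{\pi_\theta})^{-1}(s',s)\ge0 .$$
Consequently, each $\partial D_{s'}/\partial x_s$ equals $D_s$ times a coefficient of absolute value at most $\|n_s\|_1$. Since $|\Gamma|\le\Lambda$, the first sum in $F$ dominates these terms, and
$$\partial F/\partial x_s=\big(1/C(x_s)+h_s(\theta)\big)D_s\quad\text{with}\quad h_s(\theta)\ge0 .$$
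By Equation 9, the update is action-gap preserving with $c=2$. □

### A.2 Proofs for the Ordinary Gradient

A *transfer* of size $t\ge0$ from action $b$ to action $a$ at state $s$ moves $\theta_s$ along the segment to $\theta_s+t(e_a-e_b)$. It is *uphill* if $Q_\theta(s,a)>Q_\theta(s,b)$ on the whole segment. If $\nabla F$ is $\eta$-order-preserving, the mean value theorem shows that an uphill transfer of size $t$ lowers $F$ by at most $\eta t$.

**Proof of Theorem 3.** (a) Near the uniform policy, the expected reward at both states is below $2$, so $V^{\pi_\theta}\le2H$. On the other hand, $V^*\ge6\gamma H>4.5H$.

(b) Write $p=\pi(\cdot|s_1)$, $q=\pi(\cdot|s_2)$, $\kappa=(1-\gamma)/\gamma<1/3$ and $z=\gamma(V(s_2)-V(s_1))$. Up to a constant at each state,
$$Q(s_1,\cdot)=(6,-1,z),\qquad Q(s_2,\cdot)=(1,-6,-z).$$
Subtracting the two Bellman equations gives
$$z=\frac{(q_1-6q_2)-(6p_1-p_2)}{\kappa+p_3+q_3}.$$
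Rearranging, we obtain
$$z<-1\iff7(p_1+q_2)>2+\kappa,\qquad z>6\iff7(p_2+q_1)>12+6\kappa .\tag{10}$$
Choose $t\ge1$ with $14/(1+2e^{-t})>12+6\kappa$. Starting from $\theta=0$, make the six transfers in Table 2.

| Step | State | Transfer | $\theta_{s_1}$ afterwards | $\theta_{s_2}$ afterwards | Uphill when |
|---|---|---|---|---|---|
| 1 | $s_1$ | $3\to2$ | $(0,t,-t)$ | $(0,0,0)$ | $z<-1$ |
| 2 | $s_2$ | $2\to1$ | $(0,t,-t)$ | $(t,-t,0)$ | always |
| 3 | $s_1$ | $1\to3$ | $(-t,t,0)$ | $(t,-t,0)$ | $z>6$ |
| 4 | $s_2$ | $3\to2$ | $(-t,t,0)$ | $(t,0,-t)$ | $z>6$ |
| 5 | $s_1$ | $2\to1$ | $(0,0,0)$ | $(t,0,-t)$ | always |
| 6 | $s_2$ | $1\to3$ | $(0,0,0)$ | $(0,0,0)$ | $z<-1$ |

Table 2: A closed path of transfers, each of size $t$.

During step 1 we have $q_2=1/3$, and during step 6 we have $p_1=1/3$. In both cases $z<-1$ by Equation 10. During steps 3 and 4 we have $p_2,q_1\ge1/(1+2e^{-t})$, so $z>6$. All six transfers are therefore uphill.

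Their directions $w_1,\dots,w_6$ sum to zero and span $\mathcal Z^2$. We can thus write $\theta'-\theta=\sum_i\delta_iw_i$, with coefficients $\delta_i$ that are linear in $\theta'-\theta$. Started at $\theta$ and given sizes $t+\delta_i$, the six transfers end at $\theta'$.

The original segments are compact and the inequalities on them are strict. If $R$ is small enough, then for all $\theta,\theta'\in\mathcal B$ we have $|\delta_i|\le1$ and the new transfers are still uphill, also on all nearby MDPs. Hence $F(\theta')\ge F(\theta)-L\eta$ with $L=6(t+1)$. Exchanging $\theta$ and $\theta'$ proves the claim.

(c) Let $g_k=\theta_{k+1}-\theta_k$. Since $d_k(s)\le1$, we have $\langle\nabla F(\theta_k),g_k\rangle\ge\|g_k\|^2/\alpha$. For $\tau\in[0,1]$, smoothness gives
$$F(\theta_k+\tau g_k)-F(\theta_k)\ge\Big(\tau-\frac{\tau^2}2\Big)\frac{\|g_k\|^2}{\alpha}\ge\frac{\tau\|g_k\|^2}{2\alpha}.$$
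Interpolate the iterates linearly, and suppose that this path first reaches the boundary of $\mathcal B$ at time $T$. By (b) and the Cauchy–Schwarz inequality,
$$L\eta\ge\frac1{2\alpha}\int_0^T\|\dot\theta\|^2\ge\frac{R^2}{2\alpha T}.$$
Hence $2\alpha L\eta\,T\ge R^2$. □

**Proof of Theorem 4.** Let $\epsilon=\gamma/40$ and $K=|\mathcal A|$. At each state, let $a_i(v)$ be an action provided by Definition 3. Since values lie in $[0,H]$, every policy $\pi$ satisfies
$$|Q^\pi(s,a_i(v))-v-\gamma V^\pi(x_i)|\le2\epsilon .\tag{11}$$
Call $a_1(1/4)$ and $a_1(3/4)$ the *controls*, and call all other actions *free*. Let $a_\bot=a_1(0)$ and $a_\top=a_1(1)$. Since $4\epsilon<1/4$, transfers from $a_\bot$ to a control, and from a control to $a_\top$, are always uphill. In particular, $a_\bot$ and $a_\top$ are free.

*Two reference policies.* Let $\sigma^+$ be the deterministic policy that takes $a_1(3/4)$ at $x_1$ and $a_1(1/4)$ elsewhere. Let $\sigma^-$ take the other control at every state. By Equation 11, up to an additive constant and an error of at most $2\epsilon$, the value of $\sigma^\pm$ is $\pm\frac14$ at $x_1$ and $\mp\frac14$ elsewhere. In the same sense,
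$$Q^{\sigma^\pm}(s,a)\approx r(s,a)\pm\xi(s,a),\qquad\xi(s,a)=\tfrac\gamma4\big(2\mathcal P(x_1|s,a)-1\big).$$
Call two free actions at $s$ *linked* if $Q^{\sigma^+}$ and $Q^{\sigma^-}$ rank them strictly and in opposite orders. A sufficient condition is
$$|\xi(s,a)-\xi(s,a')|>|r(s,a)-r(s,a')|+4\epsilon .\tag{12}$$

*The links connect all free actions at each state.* The action $a_2(v)$ is always free, since it leads to $x_2$ with probability above $1/2$. If $a_1(v)$ is a control, then $v$ is within $2\epsilon$ of $1/4$ or $3/4$. In that case $a_1(v+3\epsilon)$ is free, because its reward differs from those of both controls. For each $v$ we thus have free actions $f_1(v),f_2(v)$ whose rewards are within $4\epsilon$ of $v$, and which satisfy
$$\xi(s,f_1(v))\ge9\epsilon,\qquad\xi(s,f_2(v))\le-9\epsilon .$$
By Equation 12, $f_1(v)$ is linked to $f_2(v')$ whenever $|v-v'|\le\epsilon$, so all these actions are connected. Also by Equation 12, a free action $a$ with reward $v$ is linked to $f_1(v)$ if $\xi(s,a)\le0$, and to $f_2(v)$ otherwise.

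*A region on which $F$ is constant.* By continuity of $Q^\pi$ in $\pi$, there is $M\ge1$ with the following property for either sign. If at every state the logit of $\sigma^\pm(s)$ exceeds all others by at least $M$, then $Q_\theta$ satisfies every strict inequality satisfied by $Q^{\sigma^\pm}$. Let $\Omega$ be the convex set of parameters for which, at every state, the two controls have equal logits and exceed every free logit by at least $K(K+6M)$.

Take $\theta,\theta'\in\Omega$ with $\|\theta'-\theta\|_\infty\le1$. Let $h_s\in[-1,1]$ be the common value of $\theta'-\theta$ on the controls at $s$. We move from $\theta$ to $\theta'$ in five stages, completing each at all states before starting the next:

1. transfer $M$ from $a_\bot$ to $\sigma^+(s)$,
2. make transfers between linked actions, toward the one that $Q^{\sigma^+}$ prefers,
3. transfer $2M$ from $a_\bot$ to $\sigma^-(s)$,
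4. make transfers between linked actions, toward the one that $Q^{\sigma^-}$ prefers, and
5. transfer $M-h_s$ from $\sigma^+(s)$, and $2M-h_s$ from $\sigma^-(s)$, to $a_\top$.

The controls end at their target values. The free logits do so as well if stages 2 and 4 together add the vector
$$w_s=(\theta'_s-\theta_s)\big|_{\text{free}}+3M\,e_{a_\bot}-(3M-2h_s)\,e_{a_\top}.$$
Its entries sum to zero, and $\|w_s\|_1\le K+6M$. We can therefore realize it as a flow on a spanning tree of the links, with each edge carrying at most $K+6M$ in one direction. That direction is preferred by one of $Q^{\sigma^+}$ and $Q^{\sigma^-}$, and we assign the edge to stage 2 or stage 4 accordingly.

Before stage 5, no free logit rises by more than $K(K+6M)$. Hence $\sigma^+(s)$ leads by at least $M$ throughout stage 2, and $\sigma^-(s)$ leads by at least $M$ throughout stage 4. Every transfer is uphill, so $F(\theta')\ge F(\theta)$. By symmetry and convexity, $F$ takes a single value $F_\Omega$ on $\Omega$.

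*All other parameters.* From any $\theta$ we can reach $\Omega$ by large transfers from $a_\bot$ to the two controls. Hence $F(\theta)\le F_\Omega$. We can also reach $\Omega$ by large transfers from $a_\top$ to the two controls. The reverse of this path is uphill, so $F_\Omega\le F(\theta)$. □

**Proof of Corollary 1.** Let $\epsilon=\gamma/40$, and split $[0,1]$ into $\lceil1/\epsilon\rceil$ intervals of equal length. Fix two states $x_1,x_2$. The MDP is $\epsilon$-rich if, for every state $s$, every interval and every $i\in\{1,2\}$, some action has its reward in that interval and satisfies $\mathcal P(x_i|s,a)\ge1-\epsilon(1-\gamma)$. In both models, each action meets a given requirement independently, with a probability $\beta>0$ that depends only on $\gamma$ and $|\mathcal S|$. By a union bound, richness fails with probability at most $2|\mathcal S|\lceil1/\epsilon\rceil e^{-\beta|\mathcal A|}$. The claim follows from Theorem 4. □
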